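\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\F{\mathbb F}
\newcommand\EE{\mathbb E}
\newcommand\ep{\varepsilon}
\DeclareMathOperator\cost{Cost}
\DeclareMathOperator\Ang{Ang}
\DeclareMathOperator\Inv{Inv}
\DeclareMathOperator\inv{inv}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diag{diag}

\begin{document}

\title{Optimal Euler decompositions in high dimensions}
\author{Claude}
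\date{Autonomous unpublished manuscript}

\begin{abstract}
A rotation of $\R^n$ is a product of $n(n-1)/2$ rotations in the planes of adjacent
coordinates. For a random rotation these generalized Euler angles add up to about
$\pi n^2/4$. We allow any number of factors and minimize the total angle. We prove that for
a Haar random element of $SO(n)$ the infimum is $(\pi^2/16+o(1))n^2$, with probability
tending to $1$ as $n\to\infty$. The same total angle is necessary and sufficient for
approximating every rotation with a fixed error $0<\ep<1$ in the operator norm. Both results
hold for $U(n)$ if diagonal phase factors are free. We also show that a permutation costs at
least $\pi^2/8$ per inversion, and that this constant is sharp.
\end{abstract}

\maketitle

\section{Introduction}

Euler's three angles have an analogue in every dimension, found by Hurwitz in 1897
\cite{Hu,DF}. Let $R_k(t)$ denote the rotation of $\R^n$ by the angle $t$ in the plane of the
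coordinates $k$ and $k+1$. Then every $g\in SO(n)$ can be written as
\begin{equation}\label{Eu}
g=R_{k_1}(t_1)R_{k_2}(t_2)\cdots R_{k_m}(t_m)
\end{equation}
with $m=n(n-1)/2$. A count of dimensions shows that a generic rotation needs this many
factors.

The number of factors is not the only measure of effort. If the $n-1$ elementary rotations are
the available controls, we pay for the angles through which we turn. Let $\Ang(g)$ be the
infimum of $|t_1|+\ldots+|t_m|$ over all decompositions \eqref{Eu}, of any length. For $n=3$
this is the attitude control problem with two perpendicular axes. Billig \cite{B2} solved it,
for arbitrary axes and costs, by listing the patterns of optimal decompositions. He showed that
Euler's decomposition need not be optimal, and that it may pay to turn on two controls at once.

In this paper we determine how much can be gained in this way when $n$ is large. For a random
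rotation, most of Hurwitz's angles are close to $\pm\pi/2$, and their absolute values add up to
about $\pi n^2/4$. It turns out that the optimal total is smaller by the factor $\pi/4$.

\begin{theorem}\label{intro}
(a) Let $g\in SO(n)$ be distributed according to the Haar measure. Then, as $n\to\infty$,
\[
\frac{\Ang(g)}{n^2}\longrightarrow\frac{\pi^2}{16}\qquad\text{in probability.}
\]
(b) For every fixed $0<\ep<1$,
\[
\sup_{g\in SO(n)}\ \inf_{h\in SO(n),\ \|h-g\|\le\ep}\Ang(h)
=\Big(\frac{\pi^2}{16}+o(1)\Big)n^2 .
\]
\end{theorem}

\begin{example}
Suppose we want to reverse the order of the coordinate axes, paying no attention to signs. With
quarter turns, the best we can do is $\frac\pi2\binom n2$. Instead, run all controls together
for the time $\pi/2$, the $k$-th one with the speed $\sqrt{k(n-k)}$. This also reverses the axes,
and the total angle is $\frac\pi2\sum_k\sqrt{k(n-k)}\le\pi^2n^2/16$. For $n=3$ we get
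$\sqrt2\,\pi$ in place of $3\pi/2$, and the motion is the arc with the control $(X+Y)/2$ from
Theorem 1.1 of \cite{B2}. We shall see that no method of reversing the axes has a total angle
below $\pi^2n(n-1)/16$.
\end{example}

Decompositions of this kind are used in linear optics, where a unitary matrix is built from
phase shifters and couplers between neighbouring modes \cite{R,Cl}. They also describe the
evolution of a chain of free fermions with adjustable couplings, and the total angle is then
Nielsen's $\ell^1$ circuit cost \cite{N}. For this reason we treat $U(n)$ together with $SO(n)$.

Let us compare our results with earlier work. The papers \cite{B1,B2} deal with $SU(2)$ and
$SO(3)$. The motion in the Example is the mirror inversion of Albanese, Christandl, Datta and
Ekert \cite{A}. Yung \cite{Y} showed that it is the fastest among time-independent perfect
transfer chains with a given largest coupling. Bapat, Schoute, Gorshkov and Childs \cite{BS}
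bounded the time of reversal in a general spin chain within a constant factor. These results
concern time rather than total angle. Eisert \cite{Ei} bounded circuit cost from below by a sum
of contributions from the cuts of the chain. In our problem an estimate of this type gives
$\pi n^2/8$ for the reversal, which is not sharp. The sizes of phase shifts in a mesh with a fixed
number of elements are studied in \cite{Ha,MC}. We know of no earlier upper bound for a random
rotation with a leading constant below $\pi/4$, and of no sharp lower bound.

We do not use the Maximum Principle. In Section 3 we extend the number of inversions from
permutations to all orthogonal and unitary matrices, and prove that it grows by at most $8/\pi^2$
per unit of angle. In Section 4 we move a typical matrix close to the reversal by a modified Toda
flow, which almost commutes with the controls. This gives the lower bound. In Section 5 we obtain
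the upper bound by applying the Gram--Schmidt process to a linear image of the mirror inversion.
The precise results are Theorems \ref{main}--\ref{perm}, which close Section 2.

\section{The decomposition problem}

Let $\F$ be $\R$ or $\mathbb C$, and let $G_n$ be $O(n)$ or $U(n)$ respectively. We identify
$\F^k$ with the span of the first $k$ basis vectors $e_1,\ldots,e_k$ of $\F^n$, and write $\Pi_k$
for the orthogonal projection onto it. The operator, trace and Hilbert--Schmidt norms are
$\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a matrix $A$ we denote by $A_{[k]}$ its upper
left $k\times k$ block, and by $A^{(k)}$ its lower left $k\times k$ block. The \emph{unitary
factor} of an invertible matrix is the result of applying the Gram--Schmidt process to its
columns. Set
\[
E_k=e_{k+1}e_k^*-e_ke_{k+1}^*,\qquad R_k(t)=\exp(tE_k),\qquad 1\le k<n .
\]

\noindent{\bf Problem 1.} Given $g\in G_n$, find the infimum $\cost(g)$ of $|t_1|+\ldots+|t_m|$
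over all decompositions
\[
g=D_0R_{k_1}(t_1)D_1\cdots R_{k_m}(t_m)D_m
\]
with $m\ge0$ and diagonal $D_0,\ldots,D_m\in G_n$.

\medskip

In the real case the diagonal factors can be moved to the right, which only changes the signs of
the angles. A diagonal element of $SO(n)$ is a product of distinct factors $R_k(\pi)$. Hence
\begin{equation}\label{signs}
\cost(g)\le\Ang(g)\le\cost(g)+\pi(n-1)\qquad\text{for } g\in SO(n).
\end{equation}

Clearly $\cost(gh)\le\cost(g)+\cost(h)$ and $\cost(g^{-1})=\cost(g)$. Our lower bounds rest on
the following remark. Let $F:G_n\to\R$ be invariant under right multiplication by diagonal
matrices, and suppose that $|F(gR_k(t))-F(g)|\le\lambda|t|$ for all $g,k,t$. Then
\begin{equation}\label{calib}
|F(g)-F(1)|\le\lambda\cost(g).
\end{equation}

\begin{lemma}\label{elem}
(a) $\cost(g)\le\frac\pi2\binom n2$ for all $g\in G_n$.

(b) If $g$ fixes a subspace of codimension $2$ pointwise, then $\cost(g)\le2\pi n$.

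(c) Let $u:[0,T]\to G_n$ be a smooth curve for which $H=u^{-1}u'$ is tridiagonal. Then
\[
\cost\big(u(0)^{-1}u(T)\big)\le\int_0^T\sum_k|H_{k+1,k}(t)|\,dt .
\]
\end{lemma}

\begin{proof}
For (a), eliminate the entries below the diagonal, column by column and from the bottom up. Each
entry takes one rotation with $|t|\le\pi/2$. This is Hurwitz's decomposition. For (b), write
$g=ug_0u^{-1}$, where $g_0\in G_2$ and $u$ maps $\F^2$ to the plane in which $g$ acts. By
elimination in two columns we can choose $u$ with $\cost(u)\le\frac\pi2(2n-3)$.

In (c), the matrix $H$ is the sum of a diagonal matrix and the terms
$|H_{k+1,k}|\,D_kE_kD_k^{-1}$ with diagonal $D_k\in G_n$. The Trotter formula gives products which
converge to $u(0)^{-1}u(T)$ and whose total angles converge to the integral. It remains to note
that $\cost$ is continuous. Indeed, the $E_k$ and the diagonal elements generate the Lie algebra
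of $G_n$. By Chow's theorem \cite[Chapter 2]{M}, each set $\{\cost<\ep\}$ is then a neighbourhood
of the identity.
\end{proof}

Let us check the value quoted for Hurwitz's decomposition. If $x$ is the first column of a Haar
random matrix, the angle used in the plane $(k,k+1)$ satisfies
$\cos^2t=|x_k|^2/(|x_k|^2+\ldots+|x_n|^2)$, which has mean $1/(n-k+1)$. What remains after this
column is a Haar random element of $G_{n-1}$. So the mean total angle is $\pi n^2/4-O(n^{3/2})$.

We identify a permutation $w$ with the matrix $e_i\mapsto e_{w(i)}$, and write $\inv(w)$ for the
number of its inversions. Let $w_0$ be the reversal $i\mapsto n+1-i$, and set
\[
J=\sum_{k=1}^{n-1}c_kE_k,\qquad c_k=\sqrt{k(n-k)} .
\]
The matrix $J$ generates the action of $SO(2)$ on binary forms of degree $n-1$, written in the
orthonormal basis of monomials. Hence $e^{\pi J}=\pm1$, and $e^{\pi J/2}$ equals $w_0$ up to the
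signs of its entries. Comparison with the area of a half disc gives
\begin{equation}\label{mirror}
\cost(w_0)\le\frac\pi2\sum_kc_k\le\frac{\pi^2}{16}n^2 .
\end{equation}

We can now state our results. They hold in both the real and the complex case.

\begin{theorem}\label{main}
For any $\alpha>0$ and $\eta>0$ there is $n_0$ with the following property. If $n\ge n_0$ and
$g\in G_n$ satisfies
\begin{equation}\label{minors}
|\det g^{(k)}|\ge e^{-\alpha n}\qquad\text{for all } 1\le k<n,
\end{equation}
then $\big|\cost(g)-\frac{\pi^2}{16}n^2\big|\le\eta n^2$.
\end{theorem}

\begin{theorem}\label{haar}
Let $g$ be Haar distributed in $O(n)$, $SO(n)$ or $U(n)$, and fix $\eta>0$. For all large $n$ we
have $\big|\cost(g)-\frac{\pi^2}{16}n^2\big|\le\eta n^2$ with probability at least $1-2ne^{-n}$.
\end{theorem}

\begin{theorem}\label{worst}
Fix $0<\ep<1$ and $\eta>0$, and let $n$ be large enough. For every $g\in G_n$ there is
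$h\in G_n$ with $\|h-g\|\le\ep$ and $\cost(h)\le(\frac{\pi^2}{16}+\eta)n^2$. If $g$ is
antidiagonal, then every $h\in G_n$ with $\|h-g\|\le\ep$ has
$\cost(h)\ge(\frac{\pi^2}{16}-\eta)n^2$.
\end{theorem}

\begin{theorem}\label{perm}
For every $n$ and every permutation $w$,
\[
\frac{\pi^2}{8}\inv(w)\le\cost(w)\le\frac\pi2\inv(w).
\]
The right inequality is an equality if and only if $w$ has no decreasing subsequence of length
three. The constant $\pi^2/8$ cannot be increased, since
\[
\frac{\pi^2}{16}n(n-1)\le\cost(w_0)\le\frac{\pi^2}{16}n^2 .
\]
\end{theorem}

Theorem \ref{intro} follows from Theorems \ref{haar} and \ref{worst} together with \eqref{signs}.
Note that real orthogonal matrices at a distance less than $1$ have the same determinant.

\begin{remark}
Theorem \ref{haar} concerns exact decompositions of most matrices, and Theorem \ref{worst}
concerns approximate decompositions of all matrices. We do not determine the maximum of $\cost$
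over $G_n$. It lies between $\pi^2n(n-1)/16$ and $\pi n(n-1)/4$.
\end{remark}

\section{Principal angles and inversions}

For a Hermitian matrix $A$ with $\|A\|\le1$ set
\[
\varphi_k(A)=\tr\arcsin A_{[k]},\qquad\varphi_0(A)=0 .
\]
Conjugation by $R_k(t)$ changes $\varphi_k$ and leaves all the other $\varphi_l$ unchanged. The
next estimate for the speed of this change is the source of the constant $\pi^2/8$.

\begin{proposition}\label{speed}
Let $\|A\|<1$ and $1\le k<n$. Then
\[
\Big|\frac d{dt}\Big|_{t=0}\varphi_k\big(R_k(-t)AR_k(t)\big)\Big|
\le2\cos\frac{\varphi_{k+1}(A)-\varphi_{k-1}(A)}2 .
\]
\end{proposition}

\begin{proof}
Let $v_1,\ldots,v_k$ be orthonormal eigenvectors of $A_{[k]}$, with eigenvalues
$\lambda_1,\ldots,\lambda_k$. Put $a=\Pi_kAe_{k+1}$ and
\[
x_i=|\langle v_i,e_k\rangle|,\qquad
y_i=\frac{|\langle v_i,a\rangle|}{\sqrt{1-\lambda_i^2}},\qquad1\le i\le k.
\]
The derivative of $A_{[k]}$ is $ae_k^*+e_ka^*$. Hence
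$\varphi_k'=2\operatorname{Re}\langle e_k,(1-A_{[k]}^2)^{-1/2}a\rangle$ and
$|\varphi_k'|\le2\sum_ix_iy_i$.

Let $\chi_l(z)=\det(z-A_{[l]})$. Cramer's rule and the Schur complement formula give
\[
\frac{\chi_{k-1}(z)}{\chi_k(z)}=\sum_{i=1}^k\frac{x_i^2}{z-\lambda_i},\qquad
\frac{\chi_{k+1}(z)}{\chi_k(z)}=z-A_{k+1,k+1}-\sum_{i=1}^k\frac{(1-\lambda_i^2)y_i^2}{z-\lambda_i}.
\]
The second ratio is positive at $z=1$ and negative at $z=-1$, because $\|A\|<1$. Put
$\lambda_0=-1$ and $\lambda_{k+1}=1$. Expanding in partial fractions, we find positive numbers
$y_0,y_{k+1}$ such that
\[
\frac{\chi_{k+1}(z)}{(z^2-1)\chi_k(z)}=\sum_{i=0}^{k+1}\frac{y_i^2}{z-\lambda_i}.
\]
Letting $z\to\infty$ we get $\sum_iy_i^2=1$. Set also $x_0=x_{k+1}=0$. Then $x$ and $y$ are unit
vectors in $\R^{k+2}$, the angle $\gamma$ between them is at most $\pi/2$, and
\begin{equation}\label{crude}
|\varphi_k'|\le2\cos\gamma\le2 .
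\end{equation}

We now estimate $\gamma$ by applying the crude bound $|\varphi'|\le2$ to a different matrix. Let
$B=\diag(\lambda_0,\ldots,\lambda_{k+1})$. For a unit vector $u\in\R^{k+2}$ let $B_u$ be the
compression of $B$ to $u^\perp$, and let $f(u)=\tr\arcsin B_u$. Choose an orthonormal basis whose
last vector is $x$ and whose last two vectors span a plane containing $y$. In this basis
$R_{k+1}(\pm\gamma)$ takes $x$ to $y$. Applying \eqref{crude} to $rB$ along this rotation, and
letting $r\uparrow1$, we obtain $|f(x)-f(y)|\le2\gamma$.

The characteristic polynomial of $B_u$ is $(z^2-1)\chi_k(z)\sum_iu_i^2/(z-\lambda_i)$. For $u=x$
this is $(z^2-1)\chi_{k-1}(z)$, and for $u=y$ it is $\chi_{k+1}(z)$. Since
$\arcsin1+\arcsin(-1)=0$, we get $f(x)=\varphi_{k-1}(A)$ and $f(y)=\varphi_{k+1}(A)$. Thus
$\gamma\ge|\varphi_{k+1}-\varphi_{k-1}|/2$, and the claim follows from \eqref{crude}.
\end{proof}

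The \emph{pivots} of a positive definite matrix $\Gamma$ are the numbers
\begin{equation}\label{pivot}
p_k(\Gamma)=\frac{\det\Gamma_{[k]}}{\det\Gamma_{[k-1]}}
=\min\big\{\langle x,\Gamma x\rangle:\ x\in e_k+\F^{k-1}\big\}.
\end{equation}
They are monotone in $\Gamma$.

\begin{lemma}\label{mono}
If $-1\le A\le A'\le1$, then
$\varphi_k(A)-\varphi_{k-1}(A)\le\varphi_k(A')-\varphi_{k-1}(A')$.
\end{lemma}

\begin{proof}
For $|\lambda|\le1$ we have
$\pi\arcsin\lambda=\int_1^\infty\log\frac{s+\lambda}{s-\lambda}\,\frac{ds}{\sqrt{s^2-1}}$, as one
checks by differentiating in $\lambda$. Therefore
\[
\varphi_k(A)-\varphi_{k-1}(A)=\frac1\pi\int_1^\infty
\log\frac{p_k(s+A)}{p_k(s-A)}\,\frac{ds}{\sqrt{s^2-1}},
\]
and the integrand is monotone in $A$.
\end{proof}

For $g\in G_n$, $0\le k,i\le n$ and a parameter $0<r\le1$ define
\[
N_g(k,i)=\frac k2+\frac1\pi\varphi_k\big(r(2g^*\Pi_ig-1)\big),
\]
\[
D_g(k,i)=N_g(k,i)-N_g(k-1,i)-N_g(k,i-1)+N_g(k-1,i-1)\qquad(k,i\ge1).
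\]
By Lemma \ref{mono}, $D_g(k,i)\ge0$. Also $\sum_iD_g(k,i)=\frac2\pi\arcsin r\le1$. The number
$N_g(k,i)$ depends on $g$ only through the projection
\[
P_k(g)=g\Pi_kg^*,
\]
and it does not depend on $g$ at all if $k$ or $i$ equals $0$ or $n$.

\begin{definition}
The \emph{inversion number} of $g\in G_n$ is
\[
\Inv(g)=\frac12\binom n2-\frac14\sum_{k,l,i,j}\sgn(l-k)\sgn(j-i)\,D_g(k,i)\,D_g(l,j).
\]
\end{definition}

We take $r=1$ unless stated otherwise. The values $r<1$ serve only to make these functions
smooth. For $r=1$, the number $\frac\pi2N_g(k,i)$ is the sum of the arcsines of the singular values
of $\Pi_ig\Pi_k$, so it is determined by the principal angles between $g\F^k$ and $\F^i$. For a
permutation we get $N_w(k,i)=\#\{l\le k:w(l)\le i\}$ and $\Inv(w)=\inv(w)$. The quadratic form in
the definition is the one that appears in Kendall's rank correlation.

Define
\[
\dist(g,h)=\sum_{k=1}^{n-1}\|P_k(g)-P_k(h)\|_1 .
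\]

\begin{proposition}\label{lip}
For all $g,h\in G_n$ and all $k,t$:

(a) $|\Inv(gR_k(t))-\Inv(g)|\le\frac8{\pi^2}|t|$;

(b) $|\Inv(h)-\Inv(g)|\le\dist(g,h)$.
\end{proposition}

\begin{proof}
It is enough to prove both inequalities for $r<1$ and pass to the limit. The function
$\delta=N_h-N_g$ vanishes on the boundary of the square $[0,n]^2$. If $f(0)=f(n)=0$, then
$\sum_k\sgn(l-k)(f(k)-f(k-1))=f(l-1)+f(l)$. Using this in both variables, we get
\begin{multline}\label{var}
\Inv(h)-\Inv(g)=-\frac14\sum_{l,j}\big(D_g(l,j)+D_h(l,j)\big)\\
\times\big(\delta(l-1,j-1)+\delta(l-1,j)+\delta(l,j-1)+\delta(l,j)\big).
\end{multline}

For (a), let $\rho_j=\frac12\big(N_g(k+1,j)-N_g(k-1,j)\big)$. Then
$0\le\rho_0\le\ldots\le\rho_n\le1$ and $D_g(k,j)+D_g(k+1,j)=2(\rho_j-\rho_{j-1})$. Along $gR_k(t)$
only the values $N(k,j)$ change. By Proposition \ref{speed}, their derivatives at $t=0$ satisfy
\begin{equation}\label{flux}
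|N'(k,j)|\le\frac2\pi\sin\pi\rho_j .
\end{equation}
Now \eqref{var} and the concavity of the sine on $[0,\pi]$ give
\[
|\Inv'|\le\frac2\pi\sum_{j=1}^n(\rho_j-\rho_{j-1})(\sin\pi\rho_{j-1}+\sin\pi\rho_j)
\le\frac4\pi\int_0^1\sin\pi\rho\,d\rho=\frac8{\pi^2}.
\]

For (b), let $\theta_1,\theta_2,\ldots$ be the principal angles between $g\F^k$ and $h\F^k$. We
can move the first subspace to the second by successive rotations through these angles. In a
suitable orthonormal basis each of them has the form $R_k(\theta_l)$. So by \eqref{flux},
\[
|\delta(k,j)|\le\frac2\pi\sum_l\theta_l\le\sum_l\sin\theta_l=\frac12\|P_k(g)-P_k(h)\|_1 .
\]
Finally, \eqref{var} shows that $|\Inv(h)-\Inv(g)|\le2\sum_k\max_j|\delta(k,j)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perm}]
Proposition \ref{lip}(a) and \eqref{calib} give $\cost(g)\ge\frac{\pi^2}8\Inv(g)$ for every
$g\in G_n$. Replacing the letters of a reduced word for $w$ by quarter turns, we get
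$\cost(w)\le\frac\pi2\inv(w)$. The bounds for $w_0$ now follow from \eqref{mirror}.

Suppose $w$ has a decreasing subsequence of length three. By \cite[Theorem 2.1]{BJS}, some reduced
word for $w$ then has three consecutive letters $s_ks_{k\pm1}s_k$, where $s_k=(k,k+1)$. Their
product is a reversal of three coordinates. By \eqref{mirror} it costs at most
$\sqrt2\,\pi<3\pi/2$, so $\cost(w)<\frac\pi2\inv(w)$.

Suppose there is no such subsequence. By \eqref{flux}, the function $F(g)=\sum_k(k-N_g(k,k))$
satisfies \eqref{calib} with $\lambda=2/\pi$. Its value $F(w)=\sum_i(w(i)-i)_+$ is the depth of $w$
in the sense of \cite{PT}. We have $w(i)-i=a_i-b_i$, where $a_i$ counts the smaller values to the
right of position $i$ and $b_i$ counts the larger values to the left. By assumption $a_ib_i=0$.
Hence $F(w)=\sum_ia_i=\inv(w)$ and $\cost(w)\ge\frac\pi2\inv(w)$.
\end{proof}

\section{The lower bound on the total angle}

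The inversion number of a matrix satisfying \eqref{minors} need not be close to $\binom n2$. We
shall therefore deform the matrix first. Let $X=\diag(\frac1n,\frac2n,\ldots,1)$, and let $g_s$ be
the unitary factor of $e^{sX}g$. This is the Toda flow in the form given by Symes \cite{S}. Each
projection $P=P_k(g_s)$ satisfies
\begin{equation}\label{toda}
P'=(1-P)XP+PX(1-P).
\end{equation}

\begin{proposition}\label{sort}
If $g$ satisfies \eqref{minors} and $s>0$, then
$\Inv(g_s)\ge\binom n2-(4\alpha/s)^{1/4}n^2$.
\end{proposition}

\begin{proof}
Fix $k$, and put $P=P_k(g_s)$, $Q=P_k(w_0)$ and $\Psi(s)=\frac12\log\det(g^*e^{2sX}g)_{[k]}$. Then
$\Psi(0)=0$ and $\Psi'(s)=\tr XP$. By the Cauchy--Binet formula, $\Psi$ is convex and
$\Psi(s)\ge s\tr XQ+\log|\det g^{(k)}|$. Since $\Psi'(s)\ge\Psi(s)/s$, we obtain
$\tr X(Q-P)\le\alpha n/s$.

The numbers $\omega_i=|Q_{ii}-P_{ii}|$ lie in $[0,1]$, and their sum is $\sigma=\|P-Q\|_2^2$. As
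$\tr P=\tr Q$,
\[
n\tr X(Q-P)=\sum_i\big|i-(n-k+\tfrac12)\big|\,\omega_i\ge\frac{\sigma^2}4 .
\]
The last step is the inequality $\int|x|\,\omega(x)\,dx\ge\frac14(\int\omega)^2$ for
$0\le\omega\le1$, applied to a step function. Therefore
$\|P-Q\|_1\le\sqrt{n\sigma}\le(4\alpha/s)^{1/4}n$. Now apply Proposition \ref{lip}(b) to $g_s$ and
$w_0$.
\end{proof}

The Toda flow may increase the length of a curve by a constant factor, and this would spoil the
sharp constant. We get around the difficulty by damping the flow at short distances, on a
logarithmic scale. In this section $C$ denotes absolute constants.

\begin{proposition}\label{tilt}
For all $g\in G_n$, $s\ge0$ and integers $m\ge1$,
\[
\Inv(g_s)\le\Big(\frac8{\pi^2}+\frac{Ce^{12s}}{\sqrt m}\Big)\cost(g)+2^me^{4s}n .
\]
\end{proposition}

\begin{proof}
Let $\tau$ be the odd function on $\mathbb Z$ given by
\[
\tau(r)=\frac1m\sum_{j=1}^m\min(1,2^{-j}r),\qquad r\ge0 .
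\]
For $r\ge0$ we have
\begin{equation}\label{dtau}
0\le\tau(r+1)-\tau(r)\le\frac2{m(r+1)},\qquad\text{and }\ \tau(r)=1\ \text{ if } r\ge2^m .
\end{equation}
Let $T$ be the matrix with entries $\tau(i-l)$, and let $\circ$ denote the entrywise product. The
matrix $W(u)=T\circ(u^*Xu)$ is skew-Hermitian, so the equation $u'=uW(u)$ defines a flow $\Phi_s$
on $G_n$. This flow fixes the identity and commutes with right multiplication by diagonal
matrices.

\smallskip
\emph{Step 1. The flow $\Phi_s$ stays close to the Toda flow.}
Choose $j\in\{1,\ldots,m\}$ uniformly at random, and then a uniformly random residue class modulo
$2^j$. Call $0$, $n$ and the members of this class between them \emph{cuts}. For $i>l$, the
probability that there is a cut $b$ with $l\le b<i$ is $\tau(i-l)$. Let $k_-\le k\le k_+$ be the
cuts nearest to $k$. Along the flow, the projections $P_k=P_k(u)$ satisfy
$P_k'=u[W,\Pi_k]u^*=Y_k+Y_k^*$, where
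\begin{equation}\label{damped}
Y_k=u(1-\Pi_k)W\Pi_ku^*=(1-P_k)XP_k-\EE\big[(P_{k_+}-P_k)X(P_k-P_{k_-})\big].
\end{equation}
The matrix in the square brackets has rank at most $2^m$ and norm at most $1$. The right side of
\eqref{toda} is $4$-Lipschitz on projections in the trace norm. Gronwall's inequality gives
$\|P_k(\Phi_sg)-P_k(g_s)\|_1\le2^me^{4s}$, and so
\begin{equation}\label{close}
\dist(\Phi_sg,g_s)\le2^me^{4s}n .
\end{equation}

Next, take $u,v\in G_n$ and put $\delta_k=\|P_k(u)-P_k(v)\|_1$, so that $\delta_0=\delta_n=0$. By
\eqref{damped},
\[
\|Y_k(u)-Y_k(v)\|_1\le4\delta_k+\EE(\delta_{k_+}+\delta_{k_-}).
\]
Given $j$, a number $0<b<n$ is a cut with probability $2^{-j}$, and in that case it equals $k_+$
for at most $2^j$ values of $k$. The same is true for $k_-$. Hence
\begin{equation}\label{field}
\sum_k\|Y_k(u)-Y_k(v)\|_1\le6\dist(u,v).
\end{equation}

\emph{Step 2. The flow almost commutes with the controls.}
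Let $R=R_k(t)$. We claim that for every $u\in G_n$ the matrix $Z=R^*W(u)R-W(uR)$ satisfies
\begin{equation}\label{comm}
\sum_b\|[Z,\Pi_b]\|_1\le\frac{C|t|}{\sqrt m}.
\end{equation}
Let $\widehat T$ be obtained from $T$ by replacing the index $k+1$ by $k$, in both rows and
columns. Entrywise multiplication by $\widehat T$ commutes with conjugation by $R$, so it
contributes nothing to $Z$. The matrix $T-\widehat T$ is supported on the row and the column
$k+1$. Let $\Lambda$ be the diagonal matrix formed from this column:
\[
\Lambda_{ii}=\tau(i-k-1)-\tau(i-k)\quad(i\ne k+1),\qquad\Lambda_{k+1,k+1}=0 .
\]
Put $H=u^*Xu$ and $e=e_{k+1}$. Then $(T-\widehat T)\circ H=\Lambda Hee^*-ee^*H\Lambda$, and
likewise for $R^*HR$. It follows that $Z=M-M^*$, where
\[
M=(R^*-1)\Lambda Hee^*R+\Lambda Hee^*(R-1)+\Lambda(H-R^*HR)ee^* .
\]
The matrix $M$ is supported on the columns $k$ and $k+1$, and on the rows $i$ with
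$|i-k|\le2^m$. Let $\Omega$ be the diagonal matrix with entries $1+|i-k|$. By \eqref{dtau},
$\|\Omega\Lambda\|\le4/m$. We also have $\|H\|\le1$, $\|R-1\|\le|t|$ and
$\|\Omega(R^*-1)\Omega^{-1}\|\le2|t|$. Therefore $\|\Omega M\|_2\le C|t|/m$.

Let $\mu_r$ be the Hilbert--Schmidt norm of the part of $M$ in the rows with $|i-k|\ge r$. The
commutator $[M,\Pi_b]$ has rank at most $2$, and it involves only the rows with
$|i-k|\ge|b-k|$. So its trace norm is at most $2\mu_{|b-k|}$. By the Cauchy--Schwarz inequality,
\[
\sum_{r=0}^{2^m}\mu_r\le\Big(\sum_{r=0}^{2^m}\frac1{1+r}\Big)^{1/2}
\Big(\sum_{r\ge0}(1+r)\mu_r^2\Big)^{1/2}\le C\sqrt m\,\|\Omega M\|_2 .
\]
This proves \eqref{comm}.

\smallskip
\emph{Step 3. Conclusion.}
The curve $v(s)=\Phi_s(g)R$ starts at $gR$ and satisfies $v'=v(W(v)+Z)$, with $Z$ evaluated at
$u=\Phi_s(g)$. Hence
\[
P_b(v)'=Y_b(v)+Y_b(v)^*+v[Z,\Pi_b]v^* .
\]
We compare $v(s)$ with $\Phi_s(gR)$. By \eqref{field}, \eqref{comm} and Gronwall's inequality,
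\[
\dist\big(\Phi_s(gR),\Phi_s(g)R\big)\le\frac{Ce^{12s}|t|}{\sqrt m}.
\]
Both parts of Proposition \ref{lip} now show that $F=\Inv\circ\,\Phi_s$ satisfies \eqref{calib}
with $\lambda=8/\pi^2+Ce^{12s}/\sqrt m$. Since $F(1)=0$, we get
$\Inv(\Phi_sg)\le\lambda\cost(g)$. It remains to apply \eqref{close} and Proposition
\ref{lip}(b).
\end{proof}

Suppose $g$ satisfies \eqref{minors}. Propositions \ref{sort} and \ref{tilt} give
\[
\Big(\frac8{\pi^2}+\frac{Ce^{12s}}{\sqrt m}\Big)\cost(g)
\ge\binom n2-\Big(\frac{4\alpha}s\Big)^{1/4}n^2-2^me^{4s}n .
\]
Choosing first $s$, then $m$, and then $n$ large, we obtain the lower bound in Theorem
\ref{main}.

\section{Nearly optimal decompositions}

Let $b$ be an invertible matrix over $\F$. Write $be^{tJ}=u(t)\Theta(t)$, where $u(t)$ is the
unitary factor and $\Theta(t)$ is upper triangular. Then
$u^{-1}u'=\Theta J\Theta^{-1}-\Theta'\Theta^{-1}$. This matrix is skew-Hermitian and vanishes below
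the first subdiagonal, so it is tridiagonal. Its subdiagonal entries are
$c_k\Theta_{k+1,k+1}/\Theta_{kk}$. The numbers $\Theta_{kk}^2$ are the pivots of
\[
\Gamma(t)=e^{-tJ}\Gamma e^{tJ},\qquad\text{where }\Gamma=b^*b .
\]
By Lemma \ref{elem}(c),
\begin{equation}\label{length}
\cost\big(u(0)^{-1}u(\pi/2)\big)\le\int_0^{\pi/2}\sum_kc_k
\sqrt{\frac{p_{k+1}(\Gamma(t))}{p_k(\Gamma(t))}}\;dt .
\end{equation}
We are going to show that the ratios of pivots exceed $1$ by little on average. Set
\[
V(\Gamma)=\sum_k\big(p_{k+1}(\Gamma)-p_k(\Gamma)\big)_+ .
\]

\begin{proposition}\label{flat}
For any $K\ge1$ and $\eta>0$ there is $n_0$ such that, for $n\ge n_0$ and every Hermitian
$n\times n$ matrix with $1\le\Gamma\le K$,
\[
\int_0^\pi V(\Gamma(t))\,dt\le\eta n .
\]
\end{proposition}

The reason is dispersion: conjugation by $e^{tJ}$ makes the entries near the diagonal vary slowly
along the diagonal. We first prove this for constant coefficients.

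\begin{lemma}\label{disp}
Let $U$ be the cyclic shift $e_k\mapsto e_{k+1}$ of $\mathbb C^L$, with indices taken modulo $L$.
For an $L\times L$ matrix $A$ put $A(s)=e^{-s(U-U^*)}Ae^{s(U-U^*)}$. There is an absolute constant
$C$ such that, for all $j$ and all $T>0$,
\[
\frac1T\int_0^T\sum_k|A_{k+1,k+1+j}(s)-A_{k,k+j}(s)|^2\,ds\le C(T^{-1/3}+L^{-1})\|A\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $a(\theta,\theta')$ be the entries of $A$ in the Fourier basis, where
$\theta,\theta'\in\frac{2\pi}L\mathbb Z/2\pi\mathbb Z$. Then $A_{k,k+j}(s)=\sum_qe^{ikq}f_q(s)$,
where
\[
f_q(s)=\frac1L\sum_\theta a(\theta+q,\theta)\,e^{-ij\theta+is\omega_q(\theta)},\qquad
\omega_q(\theta)=4\sin\frac q2\,\cos\Big(\theta+\frac q2\Big).
\]
The sum over $k$ in the lemma equals $4L\sum_{q\ne0}\sin^2\frac q2\,|f_q(s)|^2$. Expand
$|f_q|^2$ as a double sum and average over $s$. By the Schur test,
\[
\frac1T\int_0^T|f_q|^2ds\le\frac1{L^2}\sum_\theta|a(\theta+q,\theta)|^2\cdot
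\max_\theta\sum_{\theta'}\min\Big(1,\frac2{T|\omega_q(\theta)-\omega_q(\theta')|}\Big).
\]
Let $\delta=T^{-2/3}$. For a fixed $\theta$, at most $C(\sqrt\delta\,L+1)$ values of $\theta'$
satisfy $|\cos(\theta+\frac q2)-\cos(\theta'+\frac q2)|\le\delta$. Each of the other terms is at
most $(2T\delta|\sin\frac q2|)^{-1}$. So the maximum, multiplied by $\sin^2\frac q2$, is at most
$CL(T^{-1/3}+L^{-1})$. Summation over $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flat}]
In this proof the constants $C$ depend only on $K$, and $\mathcal P$ denotes the convex set of
Hermitian matrices $\Gamma$ with $1\le\Gamma\le K$.

\smallskip
\emph{Step 1. Schur complements.}
Divide $\{1,\ldots,n\}$ into consecutive blocks of length $\ell$, the last of which may be shorter.
Let $B_\ell\Gamma$ be the block diagonal part of $\Gamma$. Define another block diagonal matrix
$S_\ell\Gamma$ as follows. For $x$ supported on the block which begins at $a+1$, put
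\[
\langle x,(S_\ell\Gamma)x\rangle=\min_{y\in\F^a}\langle x+y,\Gamma(x+y)\rangle .
\]
The following properties are immediate from this formula. The map $S_\ell$ preserves $\mathcal P$,
and $S_\ell\Gamma\le B_\ell\Gamma$. It commutes with conjugation by block diagonal unitary
matrices. If $\ell$ divides $L$, then $S_\ell S_L=S_\ell$. Since $S_1\Gamma$ is the diagonal matrix
of pivots, it follows that $V(S_\ell\Gamma)=V(\Gamma)$.

We also have
\begin{equation}\label{Slip}
\|S_\ell\Gamma-S_\ell\widetilde\Gamma\|_1\le K\|\Gamma-\widetilde\Gamma\|_1
\qquad\text{on }\mathcal P .
\end{equation}
To see this, let $Y$ be the linear map which, on each block, sends $x$ to the minimizer $x+y$.
This minimizer is $\Gamma$-orthogonal to $\F^a$. Hence $Y^*\Gamma Y=S_\ell\Gamma$, which gives
$\|Y\|^2\le K$. For the same reason, the derivative of $S_\ell\Gamma$ in a direction $\dot\Gamma$
is $B_\ell(Y^*\dot\Gamma Y)$. As $B_\ell$ does not increase the trace norm, \eqref{Slip} follows.

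Taking $\ell=1$, we see that $V$ is $2K$-Lipschitz on $\mathcal P$ in the trace norm. If $\ell$
divides $L$, then $S_\ell\Gamma\le B_\ell S_L\Gamma$, and therefore
\begin{equation}\label{scale}
V(\Gamma)\le V(B_\ell S_L\Gamma)+2K\big(\tr S_L\Gamma-\tr S_\ell\Gamma\big).
\end{equation}

Finally, let $A\in\mathcal P$ be a matrix of any size. Let $A^-$ and $A^+$ be obtained from it by
deleting the last and the first row and column respectively. By \eqref{pivot}, $p_k(A)=p_k(A^-)$
and $p_{k+1}(A)\le p_k(A^+)$. So \eqref{Slip} gives
\begin{equation}\label{toep}
V(A)\le K\|A^+-A^-\|_1\le K\sum_{k,l}|A_{k+1,l+1}-A_{kl}| .
\end{equation}

\emph{Step 2. An estimate between two scales.}
The function $\Gamma(t)$ has period $\pi$. We denote the mean over a period by a bar. Let
$\ell\ge2$, $L=\ell^{24}$ and $n\ge L^2$. We claim that
\begin{equation}\label{two}
\overline{V(B_\ell S_L\Gamma(t))}\le Cn/\ell .
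\end{equation}

Let $J_0$ be block diagonal with blocks of length $L$. On a full block with first index $k$ we
take it equal to $c_k(U-U^*)$, and on a shorter last block we take it equal to zero. The sequence
$c_k$ is bounded by $n/2$ and has total variation at most $n$. Hence
$\|J-J_0\|_1\le C(n^2/L+nL)\le Cn^2/L$.

Fix $t$ and put $A(s)=e^{-sJ_0}(S_L\Gamma(t))e^{sJ_0}=S_L(e^{-sJ_0}\Gamma(t)e^{sJ_0})$. For
$0\le s\le\sqrt L/n$, Duhamel's formula and \eqref{Slip} give
\[
\|S_L\Gamma(t+s)-A(s)\|_1\le Cs\|J-J_0\|_1\le Cn/\sqrt L .
\]
By periodicity and the Lipschitz property of $V$, it is now enough to show that the mean of
$V(B_\ell A(s))$ over $0\le s\le\sqrt L/n$ is at most $Cn/\ell$.

The boundaries between the $\ell$-blocks contribute at most $Kn/\ell$ to $V$. A shorter last
$L$-block contributes at most $KL\le Kn/\ell$. Consider a full $L$-block with first index $k$. We
apply \eqref{toep} to each $\ell$-block inside it, which involves fewer than $2\ell$ diagonals.
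On each diagonal we use the Cauchy--Schwarz inequality and Lemma \ref{disp}, with
$T=c_k\sqrt L/n\le L$. The block of $S_L\Gamma(t)$ has squared Hilbert--Schmidt norm at most
$K^2L$. So the mean contribution of this $L$-block is at most
\[
C\ell L\,T^{-1/6}=C\ell L^{-1/12}\cdot L(c_k/n)^{-1/6}.
\]
The sum of $L(c_k/n)^{-1/6}$ over the full blocks is at most $Cn$. Indeed, the first block gives
at most $CLn^{1/12}$, and the others are bounded by comparison with
$n\int_0^1(x(1-x))^{-1/12}dx$. Since $\ell L^{-1/12}=1/\ell$, this proves \eqref{two}.

\smallskip
\emph{Step 3. Averaging over the scales.}
Fix $\ell_0\ge2$ and put $\ell_{j+1}=\ell_j^{24}$. Let $n$ be so large that Step 2 applies to
$\ell_j$ for all $0\le j<\ell_0$. By \eqref{scale} and \eqref{two},
\[
\overline{V(\Gamma(t))}\le Cn/\ell_0
+2K\Big(\overline{\tr S_{\ell_{j+1}}\Gamma(t)}-\overline{\tr S_{\ell_j}\Gamma(t)}\Big).
\]
All the traces lie between $n$ and $Kn$. Averaging over $0\le j<\ell_0$, we get a telescoping sum,
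and conclude that $\overline{V(\Gamma(t))}\le Cn/\ell_0$. Since $\ell_0$ is arbitrary, the
proposition follows.
\end{proof}

\begin{corollary}\label{bounded}
Fix $\kappa\ge1$ and $\eta>0$, and let $n$ be large enough. Suppose
$\|b\|\,\|b^{-1}\|\le\kappa$, and let $u_0$ and $u_1$ be the unitary factors of $b$ and $bw_0$.
Then $\cost(u_0^{-1}u_1)\le(\frac{\pi^2}{16}+\eta)n^2$.
\end{corollary}

\begin{proof}
Rescale $b$ so that $1\le\Gamma\le\kappa^2$. All pivots are then at least $1$, and
$\sqrt{p_{k+1}/p_k}\le1+(p_{k+1}-p_k)_+$. Since $c_k\le n/2$, the right side of \eqref{length} is
at most $\frac\pi2\sum_kc_k+\frac n2\int_0^\pi V(\Gamma(t))\,dt$. The matrices $u(\pi/2)$ and $u_1$
differ by a diagonal factor. Now apply \eqref{mirror} and Proposition \ref{flat}.
\end{proof}

It remains to reduce a general matrix to this case.

\begin{proposition}\label{reduce}
Fix an integer $M\ge2$ and $0<\delta<1$, and let $n$ be large enough. For $g\in G_n$ put
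$k_a=\lfloor an/M\rfloor$, and let $\nu_a$ be the number of singular values of $g^{(k_a)}$ which
are less than $\delta$. Then there is $h\in G_n$ such that
\[
\|h-g\|\le\delta,\qquad\cost(hg^{-1})\le2\pi n\sum_{a=1}^{M-1}\nu_a,\qquad
\cost(h)\le\Big(\frac{\pi^2}{16}+\frac2M\Big)n^2 .
\]
\end{proposition}

\begin{proof}
Put $\delta_a=4^{-a}\delta$ and $h_0=g$. We construct $h_1,\ldots,h_{M-1}$ in turn. Let $k=k_a$,
and let $\sin\theta_i$, with $0\le\theta_i\le\pi/2$, be the singular values of $h_{a-1}^{(k)}$. Let
$x_i\in\F^k$ and $y_i\in(\F^{n-k})^\perp$ be the corresponding singular vectors. For those $i$
with $\theta_i<\delta_a$ write
\[
h_{a-1}x_i=\sin\theta_i\,y_i+\cos\theta_i\,z_i,\qquad z_i\in\F^{n-k}.
\]
The vectors $y_i,z_i$ are orthonormal, and the plane of $y_i$ and $z_i$ is orthogonal to
$h_{a-1}x_j$ for all $j\ne i$. Multiply $h_{a-1}$ on the left by the rotations in these planes
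which raise each such $\theta_i$ to $\delta_a$, and call the result $h_a$. Then
$\|h_a-h_{a-1}\|\le\delta_a$, and all singular values of $h_a^{(k)}$ are at least $\sin\delta_a$.

Let $h=h_{M-1}$. We have $\|h_a-g\|\le\delta/3$ for all $a$. Hence step $a$ uses at most $\nu_a$
plane rotations, and Lemma \ref{elem}(b) gives the bound on $\cost(hg^{-1})$. The steps after step
$a$ change the matrix by at most $\delta_a/3$. So the singular values of all the blocks
$h^{(k_a)}$ are at least $\sigma=4^{-M}\delta$.

The upper left blocks of $A=w_0h$ of sizes $k_a$ thus have inverses of norm at most $1/\sigma$.
Block Gaussian elimination for the partition $0=k_0<k_1<\ldots<k_M=n$ gives
$A=\mathcal L\,\mathcal U$. Here $\mathcal L$ is block lower triangular with identity diagonal
blocks, and $\mathcal U$ is block upper triangular. The $a$-th block column of $\mathcal L$ is the
last block column of the product of the first $k_a$ columns of $A$ with $A_{[k_a]}^{-1}$. Hence
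$\|\mathcal L\|\le M/\sigma$. The norm of $\mathcal L^{-1}=\sum_{j<M}(1-\mathcal L)^j$ is also
bounded in terms of $M$ and $\delta$.

Apply Corollary \ref{bounded} to $b=w_0\mathcal Lw_0$. The matrix $b$ is block upper triangular for
the reversed partition, so its unitary factor $u_0$ is block diagonal for that partition. Since
$bw_0=h\,\mathcal U^{-1}$, the matrix $h^{-1}u_1$ is unitary and block upper triangular for the
original partition, so it is block diagonal as well. All blocks have size at most $n/M+1$. By Lemma
\ref{elem}(a), each of these two matrices costs at most $\pi n^2/(4M)$. Since
$h=u_0\cdot u_0^{-1}u_1\cdot u_1^{-1}h$ and $\pi/2<2$, the last inequality holds for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound was proved in Section 4. The singular values of $g^{(k)}$ are at most $1$, so
\eqref{minors} implies $\nu_a\le\alpha n/\log(1/\delta)$. By Proposition \ref{reduce}, for large
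$n$,
\[
\cost(g)\le\Big(\frac{\pi^2}{16}+\frac2M+\frac{2\pi M\alpha}{\log(1/\delta)}\Big)n^2 .
\]
Choose $M$ large and then $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
The first claim is Proposition \ref{reduce} with $\delta=\ep$ and $M\ge2/\eta$. If $g$ is
antidiagonal, the blocks $g^{(k)}$ are unitary. So $\|h-g\|\le\ep$ implies
$|\det h^{(k)}|\ge(1-\ep)^n$, and Theorem \ref{main} applies to $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{haar}]
Let $k<n$, and let $Z$ be an $n\times k$ matrix with independent standard Gaussian entries in $\F$.
Denote by $Z_0$ the matrix formed by its last $k$ rows. The first $k$ columns of $g$ span a
uniformly distributed subspace, so $|\det g^{(k)}|^2$ has the same distribution as
$|\det Z_0|^2/\det Z^*Z$.

We have $\EE\det Z^*Z=n!/(n-k)!\le2^nk!$. The number $|\det Z_0|$ is distributed as
$\xi_1\cdots\xi_k$, where the $\xi_j$ are the lengths of independent standard Gaussian vectors in
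$\F^j$. The means $\EE(\xi_j/\sqrt j)^{-1/2}$ are bounded by an absolute constant $C\ge1$. By
Markov's inequality, with probability at least $1-2e^{-n}$ we have both
\[
\det Z^*Z\le(2e)^nk!\qquad\text{and}\qquad|\det Z_0|^2\ge(Ce)^{-4n}k!\,.
\]
Taking the union of the exceptional events over $k$, we see that \eqref{minors} holds, with an
absolute constant $\alpha$, with probability at least $1-2ne^{-n}$. An application of Theorem
\ref{main} finishes the proof of Theorem \ref{haar}, and with it the proof of Theorem \ref{intro}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} C. Albanese, M. Christandl, N. Datta, A. Ekert, \emph{Mirror inversion of quantum
states in linear registers}, Phys. Rev. Lett. {\bf 93} (2004), 230502.

\bibitem{BS} A. Bapat, E. Schoute, A. V. Gorshkov, A. M. Childs, \emph{Nearly optimal
time-independent reversal of a spin chain}, arXiv:2003.02843.

\bibitem{BJS} S. Billey, W. Jockusch, R. Stanley, \emph{Some combinatorial properties of Schubert
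polynomials}, J. Algebraic Combin. {\bf 2} (1993), 345--374.

\bibitem{B1} Y. Billig, \emph{Time-optimal decompositions in $SU(2)$}, arXiv:1205.3710.

\bibitem{B2} Y. Billig, \emph{Optimal attitude control with two rotation axes}, arXiv:1409.3102.

\bibitem{Cl} W. Clements, P. Humphreys, B. Metcalf, W. Kolthammer, I. Walmsley, \emph{Optimal
design for universal multiport interferometers}, Optica {\bf 3} (2016), 1460--1465.

\bibitem{DF} P. Diaconis, P. Forrester, \emph{Hurwitz and the origins of random matrix theory in
mathematics}, Random Matrices Theory Appl. {\bf 6} (2017), 1730001.

\bibitem{Ei} J. Eisert, \emph{Entangling power and quantum circuit complexity}, arXiv:2104.03332.

\bibitem{Ha} R. Hamerly, J. Basani, A. Sludds, S. Vadlamani, D. Englund, \emph{Towards the
information-theoretic limit of programmable photonics}, arXiv:2408.09673.

\bibitem{Hu} A. Hurwitz, \emph{\"Uber die Erzeugung der Invarianten durch Integration}, Nachr.
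Ges. Wiss. G\"ottingen (1897), 71--90.

\bibitem{MC} P. Mart\'inez-Carrasco Romero et al., \emph{Energy-efficient programmable integrated
photonics via optimized Euler rotations}, arXiv:2605.19570.

\bibitem{M} R. Montgomery, \emph{A tour of subriemannian geometries, their geodesics and
applications}, Amer. Math. Soc., 2002.

\bibitem{N} M. Nielsen, \emph{A geometric approach to quantum circuit lower bounds},
arXiv:quant-ph/0502070.

\bibitem{PT} T. K. Petersen, B. Tenner, \emph{The depth of a permutation}, J. Comb. {\bf 6} (2015),
145--178.

\bibitem{R} M. Reck, A. Zeilinger, H. Bernstein, P. Bertani, \emph{Experimental realization of any
discrete unitary operator}, Phys. Rev. Lett. {\bf 73} (1994), 58--61.

\bibitem{S} W. Symes, \emph{The QR algorithm and scattering for the finite nonperiodic Toda
lattice}, Physica D {\bf 4} (1982), 275--280.

\bibitem{Y} M.-H. Yung, \emph{Quantum speed limit for perfect state transfer in one dimension},
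Phys. Rev. A {\bf 74} (2006), 030303.

\end{thebibliography}

\end{document}
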